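# Exact Counts of Any Fixed Order from a Cache Quadratic in the Number of Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a new data structure for counting the records of a dataset that match a conjunctive query. With $R$ records, $M$ attributes and $n$ conditions per query, an *AD*tree must in the worst case either store about $M^n$ counts or scan a constant fraction of the records. We show that this choice can be avoided on every dataset.

For every fixed $n$ and $\varepsilon>0$, and $M$ polynomial in $R$, we construct a cache of $O(M^2R^{1+\varepsilon})$ words that yields any such count exactly after $O(R^{1-\delta})$ memory reads, for some $\delta>0$. The exponent of the memory bound does not depend on $n$. The arithmetic on the words read takes $O(R^{1+\varepsilon})$ time. With $O(M^{\lceil n/2\rceil}R^{1+\varepsilon})$ words the whole query takes $O(R^{1-\delta})$ time, so two-way counts need barely more memory than the data.

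Both caches are deterministic, accept inequalities on numeric attributes, and can be updated. They rest on an identity that folds the two indices of an inner product into one, leaving a polynomially shorter inner product as a remainder. The constant $\delta$ is very small, and the results are theoretical.

## 1. Counting Without Scanning

Feature selectors, rule learners and Bayes net structure finders spend much of their time counting. Moore and Lee (1998) asked how to make counting fast without the memory needed to precompute every contingency table. Their *AD*tree omits counts that are zero or that can be recovered by subtraction, and it can be very small when attributes are skewed or correlated. They left open the case of many dense, weakly correlated attributes.

The difficulty is easy to see. Let the attributes be independent fair coins and let $n$ be fixed. Every node in the first $n$ levels of the tree then matches a constant fraction of the records. Stopping above level $n$ leaves those records to be scanned, while reaching level $n$ costs $\binom Mn$ nodes. We ask whether a cache whose size has an exponent independent of $n$ can save a polynomial factor over scanning.

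### 1.1 Queries and costs

A dataset has $R$ records and attributes $a_1,\dots,a_M$ with ordered values. A *condition* has the form $l\le a_i\le u$, which includes equality. A *query* is a conjunction of conditions, and its *count* is the number of records that satisfy it.

We use a random access machine with $\Theta(\log R)$-bit words, and each attribute value fits in a word. The *reads* of a query are the words of the cache that it inspects; this is its cell-probe cost. Its *time* also includes all computation. We write $[N]=\{1,\dots,N\}$. Constants in $O(\cdot)$ may depend on any parameter declared fixed.

### 1.2 Results

**Theorem 1.** *Fix $n$, $c$ and $\varepsilon>0$. There is a $\delta>0$ such that every dataset with $M\le R^c$ has a cache of $O(M^2R^{1+\varepsilon})$ words from which the exact count of any query with at most $n$ conditions is obtained in $O(R^{1-\delta})$ reads and $O(R^{1+\varepsilon})$ time. The cache is built deterministically in $O(M^2R^{1+\varepsilon})$ time. When a record changes, it is repaired in $O(M^2R^{\varepsilon})$ time.*

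**Theorem 2.** *The same holds with $M^{\lceil n/2\rceil}$ in place of $M^2$ throughout, and with query time $O(R^{1-\delta})$.*

To our knowledge, no earlier structure achieves $R^{1-\delta}$ reads on all such datasets with memory $M^{o(n)}R^{O(1)}$. Section 7 compares the theorems with earlier work and credits the ideas we borrow.

### 1.3 Product problems

A count is a sum, over records, of a product of indicators. A *product problem* consists of arrays $A_1,\dots,A_h$ of nonnegative integers whose rows all have the same *length*. A query selects one row $v_f$ from each array, and its *value* is

$$\sum_{\rho}\ \prod_{f=1}^{h}A_f[v_f,\rho]. \tag{1}$$

We call $\rho$ a *position*. Row indices will be written as strings of digits. Sections 2 to 4 solve product problems, and Section 5 returns to datasets.

## 2. Cache Reduction I: Folding Two Indices into One

Given $\lambda$ vectors on each of two sides, there are $\lambda^2$ inner products. The next lemma writes each of them using a few entries of a table with little more than $\lambda$ entries, plus a shorter inner product.

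**Lemma 3 (folding).** *Fix an integer $b\ge1$, the precision, and $0<\eta<1$. There is a $\gamma>0$ with the following property. For every sufficiently large $\lambda$ there are positive integers $q,D,U,B$ and a set $Z$ with*

$$\lambda^b<q\le\lambda^{b+1},\qquad D,B\le\lambda^{\eta},\qquad U\le D\lambda^{-\gamma},\qquad |Z|\le\lambda^{1+\eta},$$

*such that for all matrices $x,y\in\mathbb Z_q^{\lambda\times D}$ and all $i,j\in[\lambda]$,*

$$\sum_{e}x[i,e]\,y[j,e]\;=\;\sum_{l=1}^{B}c_{ijl}\,X_{l,z(i,j,l)}(x)\,Y_{l,z(i,j,l)}(y)\;+\;\sum_{u=1}^{U}\xi_{iju}(x)\,\zeta_{iju}(y). \tag{2}$$

*Here $X_{l,z},Y_{l,z},\xi_{iju},\zeta_{iju}$ are linear forms over $\mathbb Z_q$. These forms, the scalars $c_{ijl}\in\mathbb Z_q$ and the addresses $z(i,j,l)\in Z$ do not depend on $x$ or $y$.*

We call $l$ a *label*, the first sum on the right the *shared part*, and the second the *remainder*. The two factors in each shared term have the same address $z$.

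The idea is to attach a point $P_i$ to each index and to encode $x$ and $y$ as polynomials. We evaluate both on the same family of points $wP_i+P_j$. High powers of $w$ reveal row $i$ of $x$, and low powers reveal row $j$ of $y$. If the polynomials are very flat at the points $P_i$, all other contributions fall on a small set of monomials.

### 2.1 Points and exponents

Choose an integer $m>7$ with $8/(m-7)<\eta$, and put

$$s=(5m^2)^m\,4^{(b+1)m},\qquad E=m^2s.$$

Choose a prime $p$ with $2E+1<p\le5m^2s$. These four numbers are constants. Let $r$ be the least multiple of $m$ with $s^{(m-7)r}\ge\lambda$, and put $\kappa=r/m$. Let $q=p^k$ be the least power of $p$ above $\lambda^b$.

Our polynomials have $mr$ variables, divided into $r$ *blocks* of $m$. Choose points

$$P_1,\dots,P_\lambda\in\{0,\dots,s-1\}^{mr}$$

so that any two differ in more than $6\kappa$ blocks. A greedy choice succeeds, because each chosen point excludes at most $2^rs^{6\kappa m}\le s^{7r}$ of the $s^{mr}$ candidates.

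The columns of $x$ and $y$ will be indexed by vectors $e\in\{0,\dots,E\}^r$. Write $|e|=\sum_\nu e_\nu$. Call block $\nu$ *rich* for $e$ if $e_\nu\ge ms$, and *poor* otherwise.

A uniformly random $e$ has fewer than $\kappa$ poor blocks in expectation. By Markov's inequality it has at most $4\kappa$ poor blocks with probability at least $3/4$. By symmetry it has $|e|\le rE/2$ with probability at least $1/2$. Hence for some $e_0\le rE/2$ the set

$$\mathcal E=\{e:\ |e|=e_0,\ e\text{ has at most }4\kappa\text{ poor blocks}\}$$

has size

$$D=|\mathcal E|\ \ge\ \frac{(E+1)^r}{4(rE+1)}. \tag{3}$$

We index the columns by $\mathcal E$. The remainder will be indexed by

$$\mathcal U=\{\alpha\in\{0,\dots,E\}^r:\ |\alpha|\le e_0-\kappa\},$$

which is disjoint from $\mathcal E$. Put $U=|\mathcal U|$.

### 2.2 Flat interpolation

Say that a polynomial over $\mathbb Z_q$ *vanishes to order $\kappa$* at $P$ if its expansion about $P$ has no term of total degree below $\kappa$. This holds for any product in which $\kappa$ of the factors are zero at $P$.

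Let $\Lambda_{i,\nu}$ be the Lagrange polynomial in the variables of block $\nu$ that is $1$ at block $\nu$ of $P_i$ and $0$ elsewhere on $\{0,\dots,s-1\}^m$. It has degree $m(s-1)$, and its denominators are units because $s<p$. For $e\in\mathcal E$ with set of rich blocks $V$, define

$$\psi_{i,e}=\sum_{Q\subseteq V,\ |Q|<\kappa}\ \ \prod_{\nu\in Q}(1-\Lambda_{i,\nu})\prod_{\nu\in V\setminus Q}\Lambda_{i,\nu}. \tag{4}$$

This polynomial has three properties.

- Its degree in block $\nu$ is at most $e_\nu$. It is below $ms$ in a rich block and zero in a poor one.
- $1-\psi_{i,e}$ vanishes to order $\kappa$ at $P_i$. The sum in (4) taken over all $Q\subseteq V$ equals $1$, and each omitted term has at least $\kappa$ factors $1-\Lambda_{i,\nu}$.
- $\psi_{i,e}$ vanishes to order $\kappa$ at every other point $P_{i'}$. The two points differ in more than $2\kappa$ rich blocks, and each $Q$ leaves more than $\kappa$ of those blocks in $V\setminus Q$.

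Now put

$$F_e=\sum_i x[i,e]\,\psi_{i,e},\qquad G_e=\sum_j y[j,e]\,\psi_{j,e}.$$

Then $F_e(P_i+v)$ equals $x[i,e]$ plus terms of total degree at least $\kappa$ in $v$. Each of those terms has degree at most $e_\nu$ in block $\nu$. The same holds for $G_e$ and $y$.

### 2.3 The identity

For $w=(w_1,\dots,w_r)$, let $wP$ be the point obtained by multiplying block $\nu$ of $P$ by $w_\nu$. Write $w^e=\prod_\nu w_\nu^{e_\nu}$. Given $i$ and $j$, form the Laurent polynomials

$$\Phi(w)=\sum_{e\in\mathcal E}w^{e}F_e(P_i+w^{-1}P_j),\qquad \Psi(w)=\sum_{e\in\mathcal E}w^{-e}G_e(P_j+wP_i).$$

A nonconstant term of $F_e(P_i+v)$ with block degrees $d=(d_1,\dots,d_r)$ contributes a multiple of $w^{e-d}$ to $\Phi$. Since $0\le d_\nu\le e_\nu$ and $|d|\ge\kappa$, we have $e-d\in\mathcal U$. Treating $\Psi$ in the same way gives

$$\Phi=\sum_{e\in\mathcal E}x[i,e]\,w^{e}-\sum_{\alpha\in\mathcal U}\xi_{ij\alpha}(x)\,w^{\alpha},\qquad \Psi=\sum_{e\in\mathcal E}y[j,e]\,w^{-e}+\sum_{\alpha\in\mathcal U}\zeta_{ij\alpha}(y)\,w^{-\alpha},$$

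which defines the linear forms $\xi$ and $\zeta$. Because $\mathcal E$ and $\mathcal U$ are disjoint, the constant term of $\Phi\Psi$ is

$$\sum_{e\in\mathcal E}x[i,e]\,y[j,e]-\sum_{\alpha\in\mathcal U}\xi_{ij\alpha}(x)\,\zeta_{ij\alpha}(y). \tag{5}$$

It remains to write this constant term as the shared part of (2). Every exponent in $\Phi\Psi$ lies between $-E$ and $E$. The integers $1,\dots,2E+1$ and their nonzero differences are units modulo $q$. Interpolating in each variable therefore gives fixed weights $\mu(w)\in\mathbb Z_q$ for which (5) equals

$$\sum_{w\in[2E+1]^r}\mu(w)\,\Phi(w)\,\Psi(w). \tag{6}$$

For each such $w$ define

$$F^w(v)=\sum_e w^eF_e(w^{-1}v),\qquad G^w(v)=\sum_e w^{-e}G_e(v).$$

These polynomials do not depend on $i$ or $j$. Their values at the single integer point $wP_i+P_j$ are $\Phi(w)$ and $\Psi(w)$.

There are too many such integer points to serve as addresses, so we reduce them modulo $p$. Write $wP_i+P_j=z+pv$, where $v$ is an integer vector and $z\in Z=\{0,\dots,p-1\}^{mr}$. Since $p^k=0$ in $\mathbb Z_q$,

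$$F^w(z+pv)=\sum_{\beta\in\mathbb N^{mr},\ |\beta|<k}(pv)^\beta\,F^{w,\beta}(z), \tag{7}$$

where $F^{w,\beta}(z)$ is the coefficient with exponent $\beta$ in the expansion of $F^w$ about $z$. Expand $G^w$ likewise and substitute into (6). This yields (2), with

$$l=(w,\beta,\beta'),\qquad X_{l,z}=F^{w,\beta}(z),\qquad Y_{l,z}=G^{w,\beta'}(z),\qquad c_{ijl}=\mu(w)(pv)^{\beta+\beta'}.$$

Appendix A verifies the size bounds, which completes the proof of Lemma 3. ∎

## 3. Cache Reduction II: Two Arrays

The remainder forms depend on both $i$ and $j$, so folding whole row indices would save no memory. We fold one digit at a time. Each row then needs remainder forms only for the possible values of one digit of its partner.

Below, $a$ denotes a sufficiently large absolute constant.

**Proposition 4.** *Fix integers $K,b\ge1$. There is a $\delta>0$ with the following property. Any product problem with two arrays, rows indexed by $[L]^K$, length $L$ and entries at most $L^b$ has a cache that is built in $O(L^{K+a})$ time and space and answers every query in $O(L^{1-\delta})$ time.*

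*Proof.* Put $b_1=b$ and $b_{t+1}=2b_t+2$. Stage $t\le K$ uses Lemma 3 with $\lambda=L$, precision $2b_t+1$ and a parameter $\eta_t$. Write $\gamma_t$ and $Z_t$ for what the lemma supplies. We choose the parameters from the last stage backwards:

$$\eta_K=\frac1{2K},\qquad \eta_{t-1}=\min\Big(\eta_t,\ \frac{\gamma_t}{2K}\Big). \tag{8}$$

A *stage-$t$ problem* has two arrays of length at most $L$, with entries at most $L^{b_t}$ and rows indexed by $Z_1\times\dots\times Z_{t-1}\times[L]^{K-t+1}$. It must answer only those queries whose two rows agree in their first $t-1$ digits. The input is a stage-1 problem. At stage $K+1$ the two row indices are equal, and we store all the answers.

Consider a problem at stage $t\le K$. Every value is at most $L^{2b_t+1}<q$, so it suffices to find it modulo $q$. Cut the positions into groups of $D$, padding with zeros.

Let $i$ and $j$ be the $t$-th digits of the two queried rows. Fix a group $g$ and all the other digits. As the $t$-th digit varies, the two arrays give $L\times D$ matrices $x^g$ and $y^g$. Summing (2) over the groups shows that the value is congruent to

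$$\sum_{l}c_{ijl}\Big[\sum_gX_{l,z(i,j,l)}(x^g)\,Y_{l,z(i,j,l)}(y^g)\Big]+\sum_g\sum_u\xi_{iju}(x^g)\,\zeta_{iju}(y^g). \tag{9}$$

For each label $l$ we create a *child* problem whose positions are the groups. In its first array, the row with $z$ as its $t$-th digit holds $X_{l,z}(x^g)$ at position $g$, written as an integer in $[0,q)$. Its second array is defined in the same way from $Y_{l,z}$. This is a stage-$(t+1)$ problem, and the bracket in (9) is the residue of one of its permitted queries.

We also store the numbers $\xi_{iju}(x^g)$ for every row of the first array and every $j,g,u$, and symmetrically for the second array. The query algorithm is:

> **Evaluate**(*Problem*, *Query*)
>> If *Problem* is at stage $K+1$, return the stored answer.
>> Let *Sum* := the last term of (9), computed from the stored numbers.
>> For each label $l$
>>> Let *Query*$_l$ := *Query* with both $t$-th digits replaced by $z(i,j,l)$.
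>>> *Sum* := *Sum* $+\ c_{ijl}\cdot$ **Evaluate**(child $l$, *Query*$_l$).
>>
>> Return *Sum* mod $q$.

Each call returns an exact integer, so different stages may use different moduli.

There are at most $L^{\eta_1+\dots+\eta_{t-1}}$ problems at stage $t$. By (8) this is at most $L^{1/2}$, and for $t\le K$ it is also at most $L^{\gamma_t/2}$. Each remainder has at most $\lceil L/D\rceil U\le2L^{1-\gamma_t}$ terms, and every number occupies $O(1)$ words. The query time is therefore

$$O\Big(L^{1/2}+\sum_{t\le K}L^{1-\gamma_t/2}\Big).$$

Each array has at most $L^{K+1/2}$ rows and stores $O(L^2)$ numbers per row. Over all $O(L^{1/2})$ problems this is $O(L^{K+3})$ words. Appendix B bounds the building time. ∎

## 4. Cache Reduction III: Many Arrays

The forms in (2) mix different positions. This is harmless for two arrays, but it destroys the alignment with a third. We therefore first rewrite the product so that each summation index is seen by exactly two arrays.

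### 4.1 From a product to a cycle

The following construction is standard (Behrend, 1946; Ruzsa & Szemerédi, 1978; Alon, 2002). Subscripts are cyclic, and the *$f$-th pair* of $\alpha\in[D]^h$ is $(\alpha_f,\alpha_{f+1})$.

**Lemma 5.** *Fix $h\ge2$. There is a set $\mathcal W\subseteq[D]^h$ of size $D^{2-o(1)}$ with two properties. First, a member of $\mathcal W$ is determined by its $f$-th pair, for each $f$. Second, if for every $f$ the $f$-th pair of $\alpha$ is the $f$-th pair of some member, then $\alpha\in\mathcal W$.*

*Proof.* Consider the integers with $\ell$ digits in base $hg$, all digits below $g$. Let $H$ consist of those with the most common sum of squared digits. For $\ell=\lceil\sqrt{\log D}\rceil$ and the largest $g$ with $(hg)^\ell\le D/(2h)$, we have $|H|\ge g^\ell/(\ell g^2)=D^{1-o(1)}$.

Suppose $d_1+\dots+d_{h-1}=(h-1)d_h$ in $H$. No carries occur, so one point of a sphere is an average of points of that sphere. Hence all the $d_f$ are equal.

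Let $\mathcal W$ consist of the progressions $(v,v+d,\dots,v+(h-1)d)$ with $1\le v\le D/2$ and $d\in H$. Any one pair determines $v$ and $d$. If every pair of $\alpha$ occurs, then $\alpha_{f+1}-\alpha_f=d_f\in H$ for $f<h$, and $\alpha_h-\alpha_1=(h-1)d_h$ with $d_h\in H$. The $d_f$ are thus equal, and $\alpha_1\le D/2$, so $\alpha\in\mathcal W$. ∎

Cut the positions of a product problem into groups of $|\mathcal W|$, padding with zeros, and identify each group with $\mathcal W$. For row $v$ of array $f$ and group $g$, make a $D\times D$ matrix $\hat A_f[v,g]$. It holds each entry of the group at the $f$-th pair of the corresponding member of $\mathcal W$, and zeros elsewhere. By Lemma 5, the value (1) equals

$$\sum_g\ \sum_{\alpha\in[D]^h}\ \prod_{f=1}^h\hat A_f[v_f,g](\alpha_f,\alpha_{f+1}). \tag{10}$$

The arrays now form a cycle with one summation index on each edge. A matrix is only $D^{o(1)}$ times larger than its group. Shrinking either of its dimensions from $D$ to $U$ will therefore save reads.

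### 4.2 Hubs, spokes and links

**Proposition 6.** *Fix integers $n\ge2$ and $K,b\ge1$. There is a $\delta>0$ with the following property. Any product problem with $n$ arrays, rows indexed by $[L]^K$, length $L$ and entries at most $L^b$ has a cache that is built in $O(L^{2K+a})$ time and space and answers every query in $O(L^{1-\delta})$ reads and $O(L^2)$ time.*

The proof occupies the rest of this section. We again build a tree of problems.

In each problem, array 1 is the *hub*, and its row indices have $2K$ digits. Arrays $2,\dots,h$ are *spokes*, and their row indices have $K$ digits. At the root, the hub holds all entrywise products of a row of the first input array with a row of the second. The spokes are the other input arrays.

When $h\ge2$, some edges of the cycle are designated *links*:

- If $h$ is even, the links are $(1,2),(3,4),\dots,(h-1,h)$. For $h=2$ this is one of the two parallel edges.
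- If $h$ is odd, the links are $(1,2),(3,4),\dots,(h-2,h-1)$ and $(h,1)$.

A link pairs $K$ digits at one end with $K$ digits at the other. The link $(1,2)$ uses the first $K$ digits of the hub, and the link $(h,1)$ uses the last $K$. Thus every array lies on a link, and no digit belongs to two links.

Each link has a *progress* $\pi\in\{0,\dots,K\}$, initially zero. A query is *legal* if, on every link, the first $\pi$ pairs of digits agree. A problem must answer its legal queries. There are three cases.

**Only the hub remains.** We store the sum of each row.

**Some link has progress $K$.** We *merge* its two ends by multiplying corresponding rows entrywise. Two spokes become one spoke, because legal queries give them the same index. A hub and a spoke become a hub, because the spoke's index is half of the hub's. We then assign links afresh to the remaining arrays, with all progress zero. Every legal query of the old problem becomes a query of the new one with the same value.

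**Every link has progress below $K$.** We *fold*, as described next.

### 4.3 Folding all links at once

Write the value in the form (10). On a link with progress $\pi$, let $i$ and $j$ be the queried digits in pair $\pi+1$. The link contracts its two ends by the bilinear form

$$I(x,y)=\sum_e x[i,e]\,y[j,e],$$

where $e$ is the summation index on that edge. Lemma 3 says that $I=S+N$, with $S$ the shared part and $N$ the remainder.

Different links act on different digits and different summation indices. Hence (10) is multilinear in the bilinear forms placed on the links. For a set $J$ of links, let $V_J$ be the result of placing $S$ on the links in $J$ and $I$ on the others. Let $V^{\rm rem}$ be the result of placing $N$ on every link. The value we want is $V_\emptyset$. Expanding $N=I-S$ on all links gives

$$V_\emptyset\equiv V^{\rm rem}+\sum_{J\ne\emptyset}(-1)^{|J|+1}V_J\pmod q. \tag{11}$$

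**The remainder.** In $V^{\rm rem}$, the summation index on each link ranges over $[U]$. Each array contributes one matrix per group, obtained by applying $\xi$ or $\zeta$ on each of its links. Every array lies on a link, so each matrix has at most $DU$ entries. The matrix depends on the group, the array's own row, and at most two digits of other rows. We store all such matrices. The query reads the relevant ones, multiplies them around the cycle, and adds the traces.

**The children.** For each nonempty $J$ and each choice of one label per link of $J$, we create a child. On each link of $J$ we apply $X_{l,z}$ at one end and $Y_{l,z}$ at the other. This replaces the current digit by a new digit $z\in Z$, and it removes that edge's summation index.

A position of the child is a group together with values for the remaining summation indices. Each array's entry ignores those indices that are not on its own edges. Entries are written as integers in $[0,q)$, and the progress of each link in $J$ rises by one.

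By (2), $V_J$ is a linear combination of one query value from each of these children. The coefficients are products of the scalars $c_{ijl}$. Each child query has the digit $z(i,j,l)$ at both ends of each link in $J$ and is otherwise unchanged, so it is legal.

### 4.4 Complexity of a query

Each fold raises the total progress, so at most $nK$ folds occur before the next merge. There are fewer than $n$ merges. A path from the root therefore contains at most $T=n^2K$ folds.

Put $b_1=nb$ and $b_{t+1}=2n(b_t+3)$. The $t$-th fold on a path uses Lemma 3 with precision $b_t+2$, parameter $\eta_t$ and alphabet size $\lambda_t$. With $\gamma_t$ the constant that the lemma supplies, we take

$$\eta_T=\frac1{8nKT},\qquad \eta_{t-1}=\min\Big(\eta_t,\ \frac{\gamma_t}{8nT}\Big),\qquad \lambda_1=L,\qquad \lambda_{t+1}=\lfloor\lambda_t^{1+\eta_t}\rfloor.$$

This is not circular, because $\gamma_t$ depends only on $\eta_t$ and $b_t$. After fold $t$ we regard all digits as elements of $[\lambda_{t+1}]$, adding zero rows where needed.

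Let $\sigma_t=\eta_1+\dots+\eta_{t-1}$. Then

$$\sigma_t\le\frac1{8nK},\qquad L\le\lambda_t\le L^{1+1/(2K)},\qquad\text{and}\qquad 4n\sigma_t\le\frac{\gamma_t}2\ \text{ for } t\le T. \tag{12}$$

Fold $t$ has $D,B\le L^{2\eta_t}$. It creates at most $(B+1)^n$ children and multiplies the length by at most $D^n$. After $t-1$ folds there are consequently $O(L^{2n\sigma_t})$ problems, each of length at most $L^{1+2n\sigma_t}$. In particular, the tree has $O(L^{1/4})$ problems, all of length at most $L^{5/4}$.

**Exactness.** Before fold $t$, the product over the arrays of $\max(1,\text{largest entry})$ is at most $L^{b_t}$. This holds at the root and is preserved by merges. After fold $t$ every entry is below $q\le L^{2(b_t+3)}$, which gives the bound for $t+1$. Every value at fold $t$ is thus at most $L^{b_t+5/4}<q$, and (11) determines it.

**Reads.** At fold $t$ we have $D\ge\lambda_t^{\gamma_t}$ and $D^2L^{-o(1)}\le|\mathcal W|\le L$. A problem therefore has at most $L^{1+2n\sigma_t+o(1)}/D^2$ groups. Its remainder reads at most $nDU\le nD^2L^{-\gamma_t}$ numbers per group. By (12), all the remainders at fold $t$ together cost

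$$L^{1+4n\sigma_t-\gamma_t+o(1)}\le L^{1-\gamma_t/2+o(1)}$$

reads. The scalars, addresses and stored row sums add $O(L^{1/4})$. Any $\delta<\min(3/4,\ \min_t\gamma_t/2)$ will do.

**Time.** A trace costs $O(D^3)$ operations per group. The total at fold $t$ is $L^{1+4n\sigma_t+2\eta_t+o(1)}=O(L^2)$.

**Memory.** An array has at most $L^{2K+1}$ rows. The digits of its partners take at most $L^3$ values. For each choice of both, the matrices hold $L^{5/4+o(1)}$ numbers. Over the whole tree this is $O(L^{2K+6})$ words. Appendix B bounds the building time, and Proposition 6 follows. ∎

## 5. Computing Counts from the Cache

We now prove Theorems 1 and 2. Assume $\varepsilon\le1$ and $n\ge2$; the case $n=1$ follows from $n=2$. Divide the records into *batches* of $L=\lceil R^\theta\rceil$, where

$$\theta=\frac{\varepsilon}{a+n+6}.$$

Each batch has its own cache, and a count is the sum of the counts from the batches.

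Within a batch, the conditions on one attribute select at most $L^2$ different nonempty sets of records. We keep each attribute's values in sorted order, so a binary search identifies the selected set. List the indicator vectors of all these sets, together with those of the empty set and the whole batch. This gives at most $3ML^2$ vectors of length $L$, padded with zeros if the batch is short.

For Theorem 1, use this list as each of the $n$ arrays in Proposition 6. Take the least $K$ with $L^K\ge3ML^2$. Then $L^K\le3ML^3$, and $K$ is bounded by a constant because $M\le R^c$. Let $\delta'$ be the least of the constants that the proposition gives for the possible values of $K$.

The cache for one batch is built in $O(M^2L^{a+6})=O(M^2R^\varepsilon)$ time and space. A query costs

$$O\big((R/L)\,L^{1-\delta'}\big)=O(R^{1-\theta\delta'})$$

reads and $O(RL)$ time. When a record changes, we rebuild its batch. This proves Theorem 1.

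For Theorem 2, let both arrays in Proposition 4 consist of all entrywise products of $\lceil n/2\rceil$ vectors from the list. The least sufficient $K$ has $L^K=O(M^{\lceil n/2\rceil}L^{n+2})$. The cache for one batch is built in $O(M^{\lceil n/2\rceil}R^\varepsilon)$ time and space, and the same calculation now bounds the total query time. ∎

## 6. Using the Cache for Machine Learning

A contingency table on $n$ attributes of bounded arity has a bounded number of cells. It is therefore obtained within the bounds for one count. So are the information gain of a feature set, the support and accuracy of a rule, and the score of a node with given parents in a Bayes net, provided at most $n$ attributes are involved. The answers are exact, so a search may choose each table after seeing the previous ones.

Propositions 4 and 6 allow integer entries. By adding the numeric attributes themselves to the list in Section 5, we can also sum any fixed product of nonnegative integer attributes over the matching records. These sums are the sufficient statistics for linear regression on the part of the dataset selected by a query.

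## 7. Alternative Data Structures

### 7.1 Why not use an *AD*tree or Frequent Sets?

*AD*trees and their lazily grown version (Komarek & Moore, 2000) store counts and combine them by addition and subtraction. So do Frequent Sets when used for counting (Mannila & Toivonen, 1996). Where they fit in memory they are far faster than our cache. On dense random data they face the choice described in Section 1. Our cache differs in that it mixes different records and different attributes in one stored number, and multiplies stored numbers at query time.

### 7.2 Why not use a set intersection index?

A count is the size of an intersection of $n$ sets. The classical indexes tabulate the large sets and scan the small ones (Cohen & Porat, 2010; Goldstein, Kopelowitz, Lewenstein, & Porat, 2017). For total set size $N$ and query time $\tau$ they use memory $(N/\tau)^n$. For dense attributes and $\tau\le R$, this is at least of order $M^n$.

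The closest work is recent and concerns two factors. Alman and Vassilevska Williams (2026) preprocess $N$ vectors of length $D\le N^{1/18}$ in about $N^2/D^{0.063}$ time, and then return any inner product in about $D^{0.437}$ time. Majdoddin (2026) widens the range of $D$. The preprint arXiv:2612.48857 obtains polynomial memory savings for reporting the intersection of two sets. Bringmann and Gorbachev (2026) use related cancellations for offline products of many tensors.

We owe to this line of work the plan of sharing computation among many queries and then subtracting a cheap correction. Its query-time exponents are much better than ours, while our memory savings are much larger. The bound just quoted, applied to the two halves of a query, saves a factor of $R^{0.063}$ on $M^n$. Theorem 2 brings the cost down to nearly that of storing the half-products. Any method that stores them needs $M^{\lceil n/2\rceil}$ words, and Theorem 1 goes below this.

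### 7.3 Why not use a partial match structure or a sample?

Partial match structures achieve near-linear memory and sublinear time when $M=O(\log R)$, or when a query leaves only $O(\log R)$ attributes unspecified (Chan, 2019; Andoni, Jiang, & Weinstein, 2025; Gajulapalli, Golovnev, King, & Saraogi, 2026). Neither case covers short queries on many attributes. A random sample is essentially the smallest summary for counts with additive error (Liberty, Mitzenmacher, Thaler, & Ullman, 2016), but it does not give exact counts.

### 7.4 Where do the ingredients come from?

Shortening an inner product by precomputing cross terms goes back to Winograd (1968) and Schönhage (1981). Reading an encoded value from a line through its point is due to Beaver and Feigenbaum (1990). The use of derivatives follows multiplicity codes (Kopparty, Saraf, & Yekhanin, 2014). Expansion (7) is used for multipoint evaluation by Bhargava, Ghosh, Guo, Kumar, and Umans (2022).

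The scarcity of monomials of below-average degree drives the cap set bound (Croot, Lev, & Pach, 2017; Ellenberg & Gijswijt, 2017). Placing a large diagonal inside a matrix product, as in (10), is an idea of Strassen (1987). We believe that Lemma 3 and the recursions of Sections 3 and 4 are new.

## 8. Discussion

### 8.1 Can the time be sublinear with quadratic memory?

We have not shown this for general $n$. Theorem 1 makes the number of reads sublinear, but its query then multiplies small matrices, and that takes longer than reading them. The theorem does rule out one kind of lower bound: no cell-probe argument can show that $n$-way counting needs either $M^{\Omega(n)}$ memory or $R^{1-o(1)}$ reads.

### 8.2 Why quadratic?

With an odd number of arrays, one array must serve two links, so the hub needs twice as many digits as a spoke. For two arrays, Theorem 2 already gives $O(MR^{1+\varepsilon})$ memory. We do not know whether that much suffices for three.

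### 8.3 Is the cache practical?

Not in this form. Each $\eta_t$ is chosen below the gain of the following stage, and that gain is exponentially small in its own parameters. The resulting $\delta$ is minute, and we report no experiments. Finding the best $\delta$ for given $n$ and given memory remains open.

## Appendix A: Sizes in the Folding Lemma

By the choice of $r$ we have $\lambda^{1/(m-7)}\le s^r\le s^m\lambda^{1/(m-7)}$. In particular, $r=\Theta(\log\lambda)$.

**The modulus.** We have $q\le p\lambda^b\le\lambda^{b+1}$ once $\lambda\ge p$.

**The addresses.** Since $(5m^2)^m\le s$,

$$|Z|=p^{mr}\le s^{(m+1)r}=O\big(\lambda^{1+8/(m-7)}\big).$$

**The labels and columns.** From $p^{k-1}\le\lambda^b\le s^{bmr}$ and $p>s$ we get $k-1\le bmr$. The number of exponents $\beta$ in (7) is therefore

$$\binom{mr+k-1}{mr}\le2^{(b+1)mr}.$$

Hence

$$B\le(2E+1)^r\,4^{(b+1)mr}\le s^{2r},\qquad D\le(E+1)^r\le s^{2r},$$

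and $s^{2r}=O(\lambda^{2/(m-7)})$. As $8/(m-7)<\eta$, the stated bounds on $|Z|$, $B$ and $D$ hold for large $\lambda$.

**The remainder.** Each $e\in\mathcal E$ has at least $r-4\kappa\ge\kappa$ rich blocks. So $e_0\ge\kappa$, and $\mathcal U$ is nonempty.

Hoeffding's inequality (1963) says that a sum of $r$ independent variables in $[0,E]$ falls at least $\kappa$ below its mean with probability at most $\exp(-2\kappa^2/(rE^2))$. Since $e_0\le rE/2$ and $\kappa=r/m$, this and (3) give

$$\frac UD\le4(rE+1)\exp\Big(-\frac{2r}{m^2E^2}\Big).$$

For large $\lambda$ the right side is at most $\exp(-r/(m^2E^2))$. This is at most $\lambda^{-\gamma}$ with $\gamma=1/(m^3E^2\ln s)$.

## Appendix B: Building the Cache

The forms in Lemma 3 do not depend on the data. The greedy search for the points examines at most $\lambda^2$ candidates. Each polynomial $\psi_{i,e}$ has at most $(E+1)^{mr}\le\lambda^2$ monomials and is a sum of at most $2^r\le\lambda$ products. There are $O(\lambda^3)$ forms, each with $\lambda D\le\lambda^2$ coefficients.

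Direct expansion therefore computes all the forms, scalars and addresses in $\lambda^{O(1)}$ time, with an absolute constant in the exponent. The set of Lemma 5 is found in $D^{O(1)}$ time.

We build each tree from the root downwards, always with $\lambda\le L^2$. Every number stored in a remainder or passed to a child of a fold is a linear combination of at most $(\lambda D)^2$ entries of the parent. Merges and row sums take time linear in the arrays involved. The arrays and remainders together hold $O(L^{K+3})$ numbers in Proposition 4 and $O(L^{2K+6})$ in Proposition 6. The building times are thus $O(L^{K+a})$ and $O(L^{2K+a})$ for an absolute constant $a$.
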